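\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\CT}[2]{\ensuremath{\mathsf{CT}^{\mathsf{#1}}_{#2}}}
\newcommand{\sctaa}{\CT{std}{\forall\forall}}
\newcommand{\sctae}{\CT{std}{\forall\exists}}
\newcommand{\cctaa}{\CT{core}{\forall\forall}}
\newcommand{\RE}{\ensuremath{\mathsf{RE}}}
\newcommand{\coRE}{\ensuremath{\mathsf{coRE}}}
\newcommand{\PiTwo}{\ensuremath{\mathsf{\Pi^0_2}}}
\newcommand{\dom}{\mathit{dom}}
\newcommand{\core}{\mathit{core}}
\newenvironment{pf}{\noindent{\em Proof:} }{\ $_{\blacksquare}$\par\bigskip}

\title{A short proof that uniform termination\\ of the core chase is $\Pi^0_2$-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
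\maketitle

\begin{abstract}
The main theorem of Grahne and Onet's 2014 paper on the chase concerns the
problem of deciding whether the core chase with a given set of tuple
generating dependencies terminates on every instance. It says that the problem
is \coRE-complete. The hardness is correct, but the problem is not in \coRE.
As their journal version states, it is \PiTwo-complete.

We give a short proof of the corrected theorem in the original setting, where
dependencies may contain constants and several head atoms. The reduction
starts from the totality problem for counter machines. It adds four
dependencies to a literal transcription of the machine, and only one
dependency has an existential quantifier. For the standard chase, the same
reduction shows that termination on every instance is \PiTwo-complete if some
branch is required to terminate, and \PiTwo-hard if all fair branches are.
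These results are known, and our contribution is the proof.
\end{abstract}

\noindent{\bf Keywords:} Chase, Termination, Universal models, Counter
machines, Undecidability

\section{Introduction}

The chase repairs a database instance that violates a set of dependencies. It
is the usual way of computing universal models in data exchange and in query
answering under constraints \cite{FKMP,DNR}. We consider tuple generating
dependencies (tgds), that is, sentences
$$
\forall\bar x\,\forall\bar y\;\big(\alpha(\bar x,\bar y)\rightarrow
\exists\bar z\;\beta(\bar x,\bar z)\big)
$$
whose body $\alpha$ and head $\beta$ are conjunctions of atoms. A chase step
adds the atoms required by a violated tgd, inventing values for $\bar z$. The
new values may cause new violations, so the process need not stop.

For example, let $0$ and $\infty$ be constants, and take the tgds
$$
N(t)\rightarrow S(t,\infty)
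\qquad\mbox{and}\qquad
S(t,\infty)\rightarrow\exists u\; S(t,u),N(u).
$$
On the instance $\{N(0)\}$ the chase builds an endless $S$-chain starting at
$0$. If the atom $N(\infty)$ is added at any moment, however, the second tgd
is never violated again, because $u=\infty$ is always a witness. This device
is the {\em emergency brake} of Kr\"otzsch, Marx and Rudolph \cite{KMR}.

Grahne and Onet \cite{GO14} studied {\em uniform} termination, meaning
termination on all instances. Their main theorem says that uniform termination
of the core chase is \coRE-complete. Only the hardness half of this statement
is true. The journal version \cite{GO18} gives the correct level, \PiTwo,
which implies \coRE-hardness and excludes membership in \coRE. We prove the
corrected theorem, together with the companion results on the standard chase.
As in \cite{GO14}, tgds may contain constants and several head atoms.

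\begin{itemize}
\item
Uniform termination of the core chase is \PiTwo-complete.
\item
It is \PiTwo-complete to decide whether the standard chase has a terminating
branch on every instance.
\item
It is \PiTwo-hard to decide whether all fair branches of the standard chase
terminate on every instance. The denial constraint used in \cite{GO14} for
this problem is not needed.
\end{itemize}

The proof elaborates the example. A counter machine uses the elements of the
chain as numbers, and derives $N(\infty)$ when it halts. The obstacle is that
an arbitrary instance may contain cycles, false configurations, or no input
for the machine at all. We let a new element extend the chain only after it
has checked for itself that some input is present. An infinite fair chase must
then contain an input, and with it an image of the correct computation on that
input. If the machine halts on all inputs, this computation applies the brake.
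The remaining atoms cannot prevent this, so we never have to examine them.

\subsubsection*{Paper outline}

Section~\ref{prelim} fixes the notation, and Section~\ref{questions} recalls
the termination classes. Section~\ref{undec} reviews the earlier proofs, and
then gives the reduction and the three lemmas that establish it.
Section~\ref{concl} concludes. The Appendix proves two standard facts about
the chase, so that the only results taken on trust are the classical ones
about counter machines.

\section{Preliminaries}\label{prelim}

We write \RE\ for the class of recursively enumerable sets and \coRE\ for the
class of their complements. A set is in \PiTwo\ if it has the form
$\{e:\forall n\,\exists m\;R(e,n,m)\}$ with $R$ decidable. Both \RE\ and
\coRE\ are properly contained in \PiTwo\ \cite{Rogers}. Hardness refers to
computable many-one reductions.

\bigskip\noindent
{\bf Instances and homomorphisms}.
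An {\em instance} $I$ is a set of relational atoms whose arguments are
constants and nulls, and $\dom(I)$ is the set of these arguments. Instances
are finite unless we say otherwise. A {\em homomorphism} from $I$ to $J$ is a
mapping $h$ that fixes all constants and satisfies $h(I)\subseteq J$. By
$\core(I)$ we denote a minimal subset of $I$ into which $I$ has a
homomorphism. It is unique up to isomorphism.

\bigskip\noindent
{\bf Tuple generating dependencies}.
Throughout, $\Sigma$ is a finite set of tgds, written without their universal
quantifiers. A {\em trigger} on $I$ is a pair $(\xi,h)$, where $\xi\in\Sigma$
and $h$ is an assignment to the universal variables that maps the body of
$\xi$ into $I$. The trigger is {\em active} on $I$ if no extension of $h$ maps
the head into $I$. Thus $I\models\Sigma$ exactly when no trigger is active
on~$I$.

A {\em model} of $I$ and $\Sigma$ is a possibly infinite instance that
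satisfies $\Sigma$ and into which $I$ has a homomorphism. A model is
{\em universal} if it has a homomorphism into every model of $I$ and~$\Sigma$.

\bigskip\noindent
{\bf The chase}.
{\em Firing} $(\xi,h)$ adds the image of the head of $\xi$ under $h$, with
fresh nulls for the existential variables. A {\em chase sequence} on $I$ is a
sequence $I=I_0,I_1,I_2,\ldots$ that continues for as long as some trigger is
active. It {\em terminates} if it is finite. We use two variations.
\begin{enumerate}
\item
In the {\em standard chase} \cite{FKMP}, $I_{i+1}$ results from $I_i$ by
firing one active trigger. A sequence, also called a branch, is {\em fair} if
no trigger stays active forever. Every instance has a fair sequence, obtained
by always firing an oldest active trigger. The union of a fair sequence
satisfies $\Sigma$, since a trigger active on the union would be active on all
$I_i$ from some point on.
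\item
In the {\em core chase} \cite{DNR}, $I_{i+1}=\core(T(I_i))$, where $T(I_i)$
results from $I_i$ by firing all active triggers at once. This sequence is
unique up to isomorphism.
\end{enumerate}

\section{Chase termination questions}\label{questions}

We use the termination classes of \cite{GO14}. For an instance $I$, a set
$\Sigma$ belongs to
\begin{itemize}
\item $\CT{std}{I\forall}$, if every fair standard chase sequence with
$\Sigma$ on $I$ terminates;
\item $\CT{std}{I\exists}$, if some standard chase sequence with $\Sigma$ on
$I$ terminates;
\item $\CT{core}{I\forall}$, if the core chase with $\Sigma$ on $I$
terminates.
\end{itemize}
The uniform classes $\sctaa$, $\sctae$ and $\cctaa$ are the respective
intersections over all instances~$I$. The following facts are well known, and
a proof is included in the Appendix.

\begin{proposition}\label{prop:chase}
{\em \cite{FKMP,DNR}}
\begin{enumerate}
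\item
If a standard or core chase sequence with $\Sigma$ on $I$ terminates, then its
last instance is a finite universal model of $I$ and $\Sigma$.
\item
$\CT{std}{I\forall}\subseteq\CT{std}{I\exists}\subseteq\CT{core}{I\forall}$
for every $I$. Hence $\sctaa\subseteq\sctae\subseteq\cctaa$.
\end{enumerate}
\end{proposition}

\section{Undecidability of termination}\label{undec}

We first collect what is known. None of it is used in our proofs.

\begin{theorem}\label{thm:known}
$ $
\begin{enumerate}
\item
Termination on a given instance is \RE-complete, for the core chase and for
some branch of the standard chase {\em \cite{DNR}}.
\item
Uniform termination of the oblivious and semi-oblivious variations is
\RE-complete {\em \cite{Marnette,GM}}.
\item
$\cctaa$ and $\sctae$ are \PiTwo-complete {\em \cite{GO18}}.
\item
$\sctaa$ is $\mathsf{\Pi^1_1}$-complete {\em \cite{CGLT}}.
\end{enumerate}
\end{theorem}

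Our subject is part 3. The only earlier proof that we know is the reduction of
Grahne and Onet from uniform termination of word rewriting systems (see also
the account in \cite[Section~3]{CGLT}). In \cite{GO14} it has fifteen
auxiliary tgds. They copy words between the rows of a grid, compute the active
domain and a transitive closure, and saturate cyclic instances. Six lemmas and
four intermediate theorems follow paths through successive cores, match them
with derivation trees, and decompose acyclic instances into words. The
hardness of the rewriting problem, where arbitrary starting words must already
be dealt with, is a further ingredient. The proof below needs none of these
steps.

Undecidability of $\cctaa$ alone, without its level, goes back to the work of
Baget et al.\ on finite expansion sets \cite{BLMS}. Larroque and Mani\`ere
\cite{LM} obtain \RE-hardness by adapting the reduction of Gogacz and
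Marcinkowski \cite{GM}. In their positive case even the oblivious chase
terminates uniformly. That property is in \RE, so an argument of this kind
cannot give \coRE-hardness.

We borrow three ideas. Simulating a counter machine by Datalog rules over an
untrusted successor relation, and letting the halting state cut off a
recursion, comes from Gaifman, Mairson, Sagiv and Vardi \cite{GMSV}. Making
each element finish a private computation before it may create another comes
from \cite{GM,LM}. There the private computation is an arithmetically encoded
run of the machine, whereas here it is only a reachability test. Finally, the
emergency brake is from \cite{KMR}. It has served in lower bounds for
termination of all fair branches, namely \PiTwo-hardness on a given instance
\cite{CLMT} and part 4 above.

\bigskip\noindent
{\bf Counter machines}.
A {\em counter machine} $M$ has $k\geq 1$ counters ranging over
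$\mathbb{N}=\{0,1,2,\ldots\}$ and finitely many states, among them a start
state $q_0$ and a halting state $q_f$. Every state $p\neq q_f$ carries exactly
one instruction, of one of two kinds.
\begin{itemize}
\item
$\mathsf{inc}(i,q)$: add one to counter $i$ and go to state $q$.
\item
$\mathsf{dec}(i,q,r)$: if counter $i$ is positive, subtract one from it and go
to $q$; otherwise go to $r$.
\end{itemize}
We write a configuration as $p(c_1,\ldots,c_k)$, where $p$ is the state and
the $c_i$ are the counter values. The {\em run on input} $n$ begins with
$q_0(n,0,\ldots,0)$, and $M$ {\em halts on} $n$ if this run reaches $q_f$. The
machine is {\em total} if it halts on every $n\in\mathbb{N}$. Turing machines
can be translated effectively into counter machines, which gives the following
classical facts.

\begin{proposition}\label{prop:machines}
{\em \cite{Minsky,Rogers}}
Totality of counter machines is \PiTwo-complete. Halting of two-counter
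machines on input $0$ is \RE-complete.
\end{proposition}

\medskip\noindent
{\bf The reduction}.
Given $M$, we construct a set $\Sigma_M$ of tgds. The schema has a unary
symbol $N$ (number), binary symbols $S$ (successor) and $P$ (probe), and every
state of $M$ as a $k$-ary symbol. We regard $0,1,2,\ldots$ and $\infty$ as
distinct constants, so that a configuration is an atom. Only $0$ and $\infty$
occur in $\Sigma_M$.

First, $\Sigma_M$ transcribes the instruction of each state $p\neq q_f$. If
the instruction acts on counter~$i$, let $[v]$ abbreviate the argument list
$(x_1,\ldots,x_{i-1},v,x_{i+1},\ldots,x_k)$. The {\em instruction tgds} are
$$
\begin{array}{lrcl}
\mbox{for }\mathsf{inc}(i,q):\qquad & p[y],\,S(y,z),\,N(z) &\rightarrow& q[z],\\[1ex]
\mbox{for }\mathsf{dec}(i,q,r):\qquad & p[z],\,S(y,z) &\rightarrow& q[y],\\
 & p[0] &\rightarrow& r[0].
\end{array}
$$
Second, $\Sigma_M$ contains four tgds that do not depend on the instructions:
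$$
\begin{array}{crcl}
\xi_1:\quad & q_0(x,0,\ldots,0),\,N(x),\,N(t) &\rightarrow& P(x,t),\,S(t,\infty),\\[0.5ex]
\xi_2:\quad & N(x),\,S(x,y),\,P(y,t) &\rightarrow& P(x,t),\\[0.5ex]
\xi_3:\quad & P(0,t),\,S(t,\infty) &\rightarrow& \exists u\; S(t,u),\,N(u),\\[0.5ex]
\xi_4:\quad & q_f(x_1,\ldots,x_k) &\rightarrow& N(\infty).
\end{array}
$$
Read $P(x,t)$ as ``the probe of $t$ has reached $x$.'' The tgd $\xi_1$ places
the probe of $t$ on the input, and $\xi_2$ moves it backwards along $S$. When
it arrives at $0$, the tgd $\xi_3$ gives $t$ a successor. The brake is applied
by $\xi_4$.

An instance can contain false probes, but only for its own elements. On
$\{P(0,a),S(a,\infty)\}$, for example, $\xi_3$ fires once. The new null
obtains no probe, and the chase stops. What the probe of a new null has to
find is the following.

\begin{definition}
An {\em input path} in a possibly infinite instance $J$ is a sequence
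$a_0,\ldots,a_n$ of elements, not necessarily distinct, such that $n\geq 0$,
$a_0=0$, and $J$ contains the atoms
$$
N(a_j)\ \ (0\leq j\leq n),\qquad
S(a_j,a_{j+1})\ \ (0\leq j<n),\qquad
q_0(a_n,0,\ldots,0).
$$
By $D_n$ we denote the instance that consists of just these atoms, with
$a_j=j$.
\end{definition}

\begin{lemma}\label{lem:sim}
Let $J$ be a possibly infinite instance that satisfies $\Sigma_M$, and let
$a_0,\ldots,a_n$ be an input path in $J$.
\begin{enumerate}
\item
The path extends to an infinite sequence $a_0,a_1,a_2,\ldots$, possibly with
repetitions, such that $N(a_j)$ and $S(a_j,a_{j+1})$ are in $J$ for all $j$.
\item
If $M$ halts on $n$, then $N(\infty)\in J$.
\end{enumerate}
\end{lemma}

\begin{pf}
Suppose that $a_0,\ldots,a_m$ have been chosen, where $m\geq n$. By $\xi_1$,
the instance $J$ contains $P(a_n,a_m)$ and $S(a_m,\infty)$. Using $\xi_2$
repeatedly, we get $P(a_j,a_m)\in J$ for $j=n-1,\ldots,0$. Since $a_0=0$, the
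tgd $\xi_3$ supplies $a_{m+1}$. This proves part 1.

For part 2 we show, by induction along the run on input $n$, that
$p(a_{c_1},\ldots,a_{c_k})\in J$ for each configuration $p(c_1,\ldots,c_k)$ of
the run. For the first configuration this holds by the definition of an input
path. Consider a step that acts on a counter with value $c$. For an increment,
apply the instruction tgd with $(y,z)=(a_c,a_{c+1})$. For a decrement with
$c>0$, apply the first of its two tgds with $(y,z)=(a_{c-1},a_c)$. For a
decrement with $c=0$, apply the second, using $a_0=0$. This completes the
induction. If the run halts, then $J$ contains a $q_f$-atom, and $\xi_4$ gives
$N(\infty)\in J$.
\end{pf}

Part 1 of the lemma takes care of the machines that are not total.

\begin{lemma}\label{lem:diverge}
If $M$ does not halt on $n$, then $D_n$ and $\Sigma_M$ have no finite
universal model.
\end{lemma}

\begin{pf}
Let $K$ consist of the configurations of the run on input $n$, together with
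the atoms
$$
N(j),\quad S(j,j+1),\quad S(j,\infty),\quad P(j,j')
\qquad\mbox{for all } j,j'\in\mathbb{N}.
$$
Then $D_n\subseteq K$, and we check that $K\models\Sigma_M$. The bodies of
$\xi_1,\xi_2,\xi_3$ can be matched only with $x$ and $t$ in $\mathbb{N}$, so
their heads hold, with $u=t+1$ in $\xi_3$. The body of $\xi_4$ has no match.
In a match of an instruction tgd the $p$-atom is a configuration of the run.
If $z$ occurs, then $z\neq\infty$, either because of $N(z)$ or because $z$ is
a counter value, and so $S(y,z)$ forces $z=y+1$. In all three cases the head
is therefore the next configuration of the run, which is in $K$.

Now let $U$ be a finite model of $D_n$ and $\Sigma_M$. It contains the input
path $0,\ldots,n$. The infinite sequence given by Lemma~\ref{lem:sim} must
repeat an element, so $U$ has a directed $S$-cycle. The model $K$ has none,
since its $S$-atoms go strictly upwards in the order $0<1<2<\cdots<\infty$.
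Hence there is no homomorphism from $U$ to $K$, and $U$ is not universal.
\end{pf}

\noindent
{\bf The uniform case}.
For a total machine we must prove termination on an arbitrary instance. This
is where the probes are needed.

\begin{lemma}\label{lem:terminate}
If $M$ is total, then every fair standard chase sequence with $\Sigma_M$, on
any instance $I$, terminates.
\end{lemma}

\begin{pf}
Suppose that $I=I_0,I_1,I_2,\ldots$ is fair and infinite. Its union $J$
satisfies $\Sigma_M$. Every step adds an atom, and finitely many elements
admit only finitely many atoms, so $\xi_3$ fires infinitely often. It fires at
most once for each value of $t$. It therefore fires with $t=b$ for some
$b\notin\dom(I)$. Then $P(0,b)\in J$, and every atom $P(a,b)$ of $J$ was added
by $\xi_1$ or $\xi_2$, since it is not in $I$.

We trace $P(0,b)$ back, starting with $a_0=0$. If $P(a_j,b)$ was first added
by $\xi_2$, let $a_{j+1}$ be the value of $y$ in that step. Then $N(a_j)$ and
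$S(a_j,a_{j+1})$ are in $J$, and $P(a_{j+1},b)$ was added at an earlier step.
We must thus arrive at an atom $P(a_n,b)$ that was first added by $\xi_1$. The
body of $\xi_1$ shows that $N(a_n)$ and $q_0(a_n,0,\ldots,0)$ are in $J$. So
$a_0,\ldots,a_n$ is an input path in $J$.

As $M$ halts on $n$, Lemma~\ref{lem:sim} gives $N(\infty)\in J$, say
$N(\infty)\in I_m$. From $I_m$ on, no trigger for $\xi_3$ is active: its body
contains $S(t,\infty)$, so $u=\infty$ satisfies its head. This contradicts the
fact that $\xi_3$ fires infinitely often.
\end{pf}

The last two lemmas settle all three uniform classes at once.

\begin{theorem}\label{thm:main}
The classes $\cctaa$ and $\sctae$ are \PiTwo-complete, and $\sctaa$ is
\PiTwo-hard. In particular, all three are \coRE-hard, and none of them is in
\coRE\ or in \RE.
\end{theorem}

\begin{pf}
If $M$ is total, then $\Sigma_M\in\sctaa$ by Lemma~\ref{lem:terminate}. If it
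is not, then $\Sigma_M\notin\cctaa$ by Lemma~\ref{lem:diverge} and part 1 of
Proposition~\ref{prop:chase}. Since $\sctaa\subseteq\sctae\subseteq\cctaa$,
the computable map $M\mapsto\Sigma_M$ reduces totality to each of the three
classes. They are \PiTwo-hard by Proposition~\ref{prop:machines}.

For the upper bounds, $\Sigma$ is in $\cctaa$ (respectively $\sctae$) if and
only if for every instance $I$ there is an $m$ such that some core
(respectively standard) chase sequence on $I$ terminates after $m$ steps.
Given $\Sigma$, $I$ and $m$, this last condition is decidable.
\end{pf}

Like the reduction in \cite{GO14}, ours also recovers the result of \cite{DNR}
for a given instance.

\begin{corollary}
For $I=\{N(0),q_0(0,0)\}$, the classes $\CT{core}{I\forall}$ and
$\CT{std}{I\exists}$ are \RE-complete.
\end{corollary}

\begin{pf}
Both classes are in \RE, since one can search for a terminating sequence.
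Given a two-counter machine, rename its start state to $q$ and add a new start
state $q_0$ with the instruction $\mathsf{dec}(1,q_0,q)$, which erases the
input. If the given machine halts on $0$, the new machine is total, and
Lemma~\ref{lem:terminate} applies. Otherwise the new machine does not halt on
$0$, and Lemma~\ref{lem:diverge} applies with $D_0=I$. Hardness now follows
from Propositions~\ref{prop:chase} and~\ref{prop:machines}.
\end{pf}

\section{Conclusions}\label{concl}

We have proved the \PiTwo-completeness of $\cctaa$ and $\sctae$, and the
\PiTwo-hardness of $\sctaa$, by one reduction with a single existential tgd.
The argument is short because it never describes the result of the chase.
Termination follows by tracing one atom back to its origin, and
non-termination by writing down one acyclic model.

The schema of $\Sigma_M$ depends on $M$, but this is only a matter of
notation. One may fix $k$ by working with a universal machine, and write
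$p(\bar x)$ as $C(p,\bar x)$ with the states as constants. The proofs are then
unchanged. Our bound for $\sctaa$ relies on fairness, as does the one in
\cite{GO14}, and it is not tight. The exact level of that class was found
in~\cite{CGLT}.

\appendix
\section{Universal models and the core chase}

We prove Proposition~\ref{prop:chase} by the usual arguments \cite{FKMP,DNR}.
Write $A\preceq B$ if there is a homomorphism from $A$ to $B$. The basic
observation is:
\begin{equation}\tag{$*$}
\mbox{if $A\preceq B$, and $A'$ results from firing a set of triggers on $A$,
then $A'\preceq T(B)$.}
\end{equation}
Indeed, let $g$ map $A$ to $B$. For each fired trigger $(\xi,h)$, the pair
$(\xi,g\circ h)$ is a trigger on $B$, so its head has witnesses in $T(B)$.
Extend $g$ by sending the fresh nulls to these witnesses.

\medskip\noindent
{\bf Part 1}.
If $B$ is a model of $I$ and $\Sigma$, finite or not, then $T(B)=B$. By $(*)$
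and induction, every member $A$ of a standard or core chase sequence on $I$
satisfies $I\preceq A\preceq B$. The last member of a terminating sequence
also satisfies $\Sigma$, and so it is a finite universal model.

\medskip\noindent
{\bf Part 2}.
The first inclusion holds because fair sequences exist. For the second, let a
standard chase sequence on $I$ end in $U$ after $m$ steps, and suppose that
the core chase sequence $I_0,I_1,\ldots$ on $I$ is infinite. By $(*)$ and
induction, $U\preceq I_m\preceq I_{m+1}$. Since $U$ is a model, the proof of
part 1 gives $I_{m+1}\preceq U$. Choose homomorphisms $f$ from $I_{m+1}$ to
$U$ and $g$ from $U$ to $I_{m+1}$. As $I_{m+1}$ is a finite core, $g\circ f$
maps it onto itself and is an automorphism. After composing $g$ with the
inverse of this automorphism, we may assume that $g\circ f$ is the identity.

Let $(\xi,h)$ be any trigger on $I_{m+1}$. Since $U\models\Sigma$, some
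extension $h'$ of $f\circ h$ maps the head of $\xi$ into $U$. Then $g\circ h'$
extends $h$ and maps the head into $I_{m+1}$. So no trigger is active on
$I_{m+1}$, contradicting the assumption that the sequence is
infinite.\ $_{\blacksquare}$

\end{document}
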